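# Monte Carlo Is Minimax Optimal for Gradient-Free Gaussian Integration over Convex Sets in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random subspace methods can minimize a convex function without gradients at a cost set by an intrinsic dimension. We show that integration and sampling can cost exponentially more. Let $f$ be convex, and let $\{f\le1\}$ have Gaussian probability at least $p$. A random subspace of dimension $O(\log(1/p))$ is then likely to meet this set. Yet estimating its probability to relative error $\epsilon$ takes $\Omega(1/(p\epsilon^2))$ queries in the worst case, which is the cost of crude Monte Carlo. This holds even if each query returns all directional derivatives in an $\ell$-dimensional subspace, provided the ambient dimension exceeds a quasi-polynomial in $\ell/(p\epsilon)$. For detecting the event, Monte Carlo is exactly optimal in the limit of large dimension. In dimension exponential in a polynomial of $K$ and $\log\ell$, we also construct log-concave posteriors with information gain at most $K$ for which sampling one coordinate takes $\Omega(e^K)$ queries. On these examples $O(K)$ gradients reveal the hidden information. The hard functions are convex, Lipschitz and nonsmooth.

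## 1. Introduction

We consider integrals of the form
$$
V(f)=\gamma_d\{x: f(x)\le1\}\qquad\text{or}\qquad Z=\int e^{-\Phi}\,d\gamma_d, \tag{1.1}
$$
where $\gamma_d$ is the standard Gaussian measure on $\mathbb R^d$ and $f,\Phi$ are convex. We also consider sampling from the posterior $Z^{-1}e^{-\Phi}\gamma_d$. Values and directional derivatives are available, but $d$ is too large to assemble a gradient from them.

Kozak, Becker, Doostan and Tenorio [17] study optimization under this kind of access. Their stochastic subspace descent (SSD) uses a few directional derivatives per step. They conclude from experiments that its cost seems to follow the intrinsic dimension of the problem, and not $d$. Many of their motivating applications are problems of inference, which also require the quantities in (1.1). We ask whether the same savings are possible there.

A natural measure of intrinsic dimension is $K=\log(1/p)$, where $p$ is the probability that a random point meets the target. Random search needs about $e^K$ evaluations to find such a point. For convex $f$, it suffices to minimize over a random subspace of dimension $O(K)$ (Proposition 2.1). Convexity therefore gives an exponential, dimension-free gain in optimization. We prove that it gives no dimension-free gain for (1.1) in the worst case.

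**PDE-constrained inference.** In reliability analysis, $x$ parameterizes a Gaussian random field, $f$ is computed by a PDE solver, and $V(f)$ is a small probability. In a Bayesian inverse problem, $\Phi$ is the data misfit and $Z$ is the evidence. The dimension grows under mesh refinement, and many solvers have no adjoint. One would like a cost that is polynomial in $K$ and at most polylogarithmic in $d$.

**Gaussian processes.** The parameters of a latent Gaussian model are often chosen by maximizing a marginal likelihood. If the negative log-likelihood is jointly convex in the parameters and the latent field, this is a convex problem by Prékopa's theorem. Our lower bound applies to it even when there is one parameter.

### 1.1. Related work

**Optimization without derivatives.** Yue, Yang, Fang and Lin [25] show that the Hessian trace governs random-direction descent on convex quadratics. Larsen, Fort, Becker and Ganguli [18] use Gordon's theorem to determine when a random subspace meets a sublevel set.

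**Splitting and dimension-robust sampling.** Subset simulation [2] passes through a sequence of sublevel sets and is widely used in high dimension. If each conditional law could be sampled exactly at unit cost, splitting would need $O(K^2/\epsilon^2)$ evaluations [15]. Breitung [3] gives examples that mislead this particular method.

Gradient-free samplers that exploit low-dimensional structure are proposed in [11, 12, 22]. Known dimension-free guarantees depend on regularity. The preconditioned Crank–Nicolson chain has spectral gap at least $c/(L\operatorname{tr}\mathsf C)$ when the prior covariance is $\mathsf C$ and the potential is convex, $L$-smooth and minimized at the origin [1]. The complexity of exact sampling in terms of a Lipschitz constant, without convexity, is studied in [10]. If polynomial dependence on $d$ is allowed, convexity and a mild roundedness condition suffice [9, 16].

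**Lower bounds.** The closest result we know is that of Mathé and Novak [19]. They show that simple Monte Carlo is nearly optimal for unstructured densities, and that for log-concave, log-Lipschitz densities the Metropolis algorithm has a cost polynomial in the dimension. Chatterjee and Diaconis [4] show that importance sampling typically needs a sample size exponential in the relative entropy. That result concerns one method. General lower bounds for convex volume, normalizing constants and log-concave sampling appear in [23, 13, 7]. To our knowledge, no earlier lower bound for convex functions given by their values is superpolynomial in $K$.

**Origin of the construction.** Our building block is Nazarov's random polytope [20], which was used for query lower bounds in convexity testing in [5]. Hiding later terms behind earlier ones in a maximum is a device of Nemirovski [21]. Nested random constructions appear in monotonicity testing [6]. The new step is to stack such polytopes at separated angular scales, with the finest scale on top, while keeping the result a norm.

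### 1.2. Structure of this document and contributions

Section 2.1 shows that in sufficiently high dimension Monte Carlo is optimal for detecting and estimating $V(f)$. Section 2.2 treats posterior sampling and marginal likelihoods, and contrasts directional derivatives with gradients. Section 3 describes the hard functions. All proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm, $B(r)$ is the centered ball of radius $r$, and $C$ is a sufficiently large absolute constant.

## 2. Main results

**Assumptions.** We use the following conditions on algorithms and functions.

- **(A0)** The algorithm may be randomized and adaptive, and its computation is unrestricted. It makes at most $N$ *queries of rank $\ell$*. Such a query consists of a point $x$ and a linear subspace $E\ni x$ of dimension at most $\ell$. The answer is the germ at $x$ of the function restricted to $E$.
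- **(A1)** $f:\mathbb R^d\to\mathbb R$ is convex, even and $1$-Lipschitz, and $B(1)\subset\{f\le1\}\subset B(2\sqrt d)$.
- **(A2)** $\Phi:\mathbb R\times\mathbb R^d\to[0,\infty)$ is convex and $\sqrt d$-Lipschitz, and $\int e^{-\Phi}d\gamma_{d+1}\ge e^{-K}$.

An answer in (A0) determines the value at $x$ and every directional derivative along $E$ that exists there, of any order. A function evaluation is thus covered by a query of rank one. A step of SSD with $\ell-1$ exact directional derivatives is covered by a query of rank $\ell$.

### 2.1. Gaussian probabilities of convex sets

We first record why $K$ acts as a dimension for optimization. This is a standard consequence of Gaussian comparison [14, 24].

**Proposition 2.1 (Optimization in a random subspace).** *Let $f$ be convex, with $\{f\le1\}$ bounded and $V(f)\ge e^{-K}$. Let $G\in\mathbb R^{d\times\ell}$ have independent standard Gaussian entries, where $\sqrt\ell\ge\sqrt{2K}+1+2s$ and $s>0$. With probability at least $1-4e^{-s^2/2}$, we have $\min_{\|c\|\le1}f(Gc)\le1$.*

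For integration, our benchmark ignores convexity altogether.

> **Algorithm 1 (Crude Monte Carlo).** Draw $x_1,\dots,x_N$ independently from $\gamma_d$. Return the fraction of indices $t$ with $f(x_t)\le1$.

Algorithm 1 observes an event of probability $p$ with probability $1-(1-p)^N$. The next theorem bounds every competitor by nearly the same quantity. For $K=\log(1/p)$ and an integer $J\ge K$, define
$$
\beta(N,p,J)=\min\Big\{Np\,e^{K^2/J},\ \ 1-\big(1-p\,e^{KN/J}\big)_+^N\Big\}.
$$

**Theorem 2.2 (Detection).** *Let $p,\delta\in(0,1/4]$, let $J\ge K=\log(1/p)$ be an integer, and let $d\ge(CN\ell J/\delta^2)^{50J}$. For every algorithm satisfying (A0), there are $f_0,f_1$ satisfying (A1) with*
$$
V(f_0)\ge(1-\delta)p,\qquad V(f_1)\le\delta p,
$$
*on which the laws of its outputs differ by at most $\beta(N,p,J)+\delta$ in total variation.*

The parameter $J$ trades dimension for sharpness.

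**Corollary 2.3 (Exact optimality and dependence on the dimension).** *Let $p,\delta\in(0,1/4]$.*

1. *Fix $N$ and $\ell$. For all sufficiently large $d$, the bound in Theorem 2.2 can be taken to be $1-(1-p)^N+2\delta$. On every pair with the stated values of $V$, the outputs of Algorithm 1 differ by at least $1-(1-p)^N-2Np\delta$.*
2. *Let $\ell\le1/p$ and $\log d\ge CK^2$. Suppose an algorithm satisfying (A0) decides between $V(f)\ge0.9p$ and $V(f)\le0.1p$ with probability at least $3/4$ for all $f$ satisfying (A1). Then $N\ge0.4\,p^{-1/2}$.*

Letting $\delta\to0$ in part 1 shows that Monte Carlo has exactly the best dimension-free detection probability, for every budget $N$. In part 2 we may take $K$ proportional to $\sqrt{\log d}$. Hence no algorithm can solve the problem with a number of values and directional derivatives polynomial in $\log d$ and $\log(1/p)$.

Monte Carlo is also optimal jointly in the rarity and the accuracy.

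**Theorem 2.4 (Estimation).** *Let $p\le e^{-4}$, $\epsilon\in(0,1/4]$ and*
$$
\log d\ge C\log^2(1/p)\,\log\big(\ell/(p\epsilon)\big).
$$
*Suppose an algorithm satisfying (A0) returns $\widehat V$ with $\mathbb P\big(|\widehat V-V(f)|\le\epsilon V(f)\big)\ge3/4$ for every $f$ that satisfies (A1) and has $V(f)\ge p$. Then*
$$
N\ge\frac{1}{3000\,p\,\epsilon^2}.
$$

By Chebyshev's inequality, Algorithm 1 meets this requirement with $N=\lceil4/(p\epsilon^2)\rceil$. The lower bound covers subset simulation, annealing, adaptive importance sampling, surrogate models and subspace methods, however they are tuned.

### 2.2. Posterior sampling and marginal likelihoods

Under (A2), the relative entropy of the posterior with respect to the prior is at most $K$. Accepting a prior draw with probability $e^{-\Phi}$ produces an exact sample after at most $e^K$ evaluations on average. Write the argument of $\Phi$ as $(z,y)\in\mathbb R\times\mathbb R^d$. The negative log marginal likelihood
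$$
F(z)=-\log\int e^{-\Phi(z,y)}\,\gamma_d(dy)
$$
is a convex function of one variable.

**Theorem 2.5 (Inference with and without gradients).** *Let $K\ge10$ and $\log d\ge CK^2(K+\log\ell)$. There is a random pair of convex functions $\Phi_\tau$, $\tau\in\{-1,1\}$, with the following properties.*

1. *With probability at least $0.99$, the following hold for both signs: $\Phi_\tau$ satisfies (A2), its posterior gives mass at least $0.99$ to $\{\tau z>0\}$, and every $z$ with $F(z)\le\inf F+7$ has $\tau z>0$.*
2. *Let $\tau$ be uniform and independent of the pair. An algorithm satisfying (A0) with $N\le e^K/1000$ identifies $\tau$ from $\Phi_\tau$ with probability at most $0.55$.*
3. *Algorithm 2 identifies $\tau$ with probability at least $0.9$ using at most $20K+1$ gradients.*

In these dimensions, therefore, $\Omega(e^K)$ queries are necessary under (A2) to sample the single coordinate $z$ within total variation $1/4$. Rejection sampling from the prior is optimal up to a constant. The same lower bound holds for minimizing $F$ to constant accuracy with probability $3/4$.

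Each $\Phi_\tau$ is a finite maximum of functions that are smooth for $y\ne0$. In part 3, "gradient" means the gradient of any active piece, as automatic differentiation would return.

> **Algorithm 2 (Normalized gradient descent on the sphere).** Start from a fixed unit vector $u$ and repeat:
> 1. Compute the gradient $(g_z,g_y)$ of $\Phi_\tau$ at $(0,\sqrt d\,u)$.
> 2. If $g_z\neq0$, return $-\operatorname{sign}(g_z)$.
> 3. Set $v=g_y-(g_y\cdot u)u$, and replace $u$ by the normalization of $u-d^{-1/2}v/\|v\|$.

Part 3 concerns only these examples. It shows that their difficulty comes from the missing adjoint.

## 3. The hard functions

Fix $N,\ell,J$, a tolerance $\delta\le1/4$, and numbers $\eta_1,\dots,\eta_J\in(0,2]$. Let $X=C_0N\ell J/\delta^2$ for a large absolute constant $C_0$, and let $d\ge X^{50J}$. Set
$$
a_j=X^{8(J+1-j)},\qquad c_j=X^{5(J-j)+1},\qquad\omega=X^{-21J}.
$$
Let $Q$ be the standard Gaussian tail function. Let $W_1,\dots,W_J$ be independent Poisson processes on $\mathbb R^d$ with finite intensity measures
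$$
\mu_j=\frac{\eta_j}{2Q(a_j)}\,\gamma_d .
$$
We call the points of $W_j$ the *facets of level $j$*. A unit vector $u$ *violates* such a facet $w$ if $|w\cdot u|>a_j$. A fixed $u$ violates $\eta_j$ facets of level $j$ on average. Define
$$
h(x)=\max\Big\{0,\ \max_{j\le J}\ \max_{w\in W_j}\ c_ja_j\big(|w\cdot x|-a_j\|x\|\big)\Big\}. \tag{3.1}
$$
The function $\|x\|+\omega h(x)$ is a norm. Indeed, it is the maximum of $\|x\|$ and the seminorms
$$
(1-\theta_j)\|x\|+\theta_j|w\cdot x|/a_j,\qquad\theta_j=\omega c_ja_j^2\in(0,1]. \tag{3.2}
$$
With $R=(1+\omega/2)\sqrt d$, put
$$
f_0(x)=\max\Big\{\frac12,\frac{\|x\|+\omega h(x)}R\Big\},\qquad
f_1(x)=\max\Big\{f_0(x),\frac{(1+\omega)\|x\|}R\Big\}.
$$

The function $h$ vanishes on a cone of Gaussian measure about $\exp(-\sum_j\eta_j)$. This is approximately $V(f_0)$, while $V(f_1)$ is negligible. The two functions agree near the origin and on the open set $\{h(x)>\|x\|\}$. The main lemma says that it is hard to find a nonzero point outside this set.

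**Lemma 3.1 (Search bound).** *Let $\eta_j=K/J\le1$ for all $j$, and let $p=e^{-K}$. Consider an algorithm satisfying (A0) that queries $h$ at nonzero points $x_t$. The probability, over the facets and the algorithm, that $h(x_t)\le\|x_t\|$ for some $t$ is at most $\beta(N,p,J)+\delta$.*

Here is the idea. Level $j$ decorrelates over angles of about $1/a_j$, so level 1 is the finest. The weights $c_j$ ensure that an answer shows only the finest level that is appreciably violated. Directional derivatives reveal little about the violated facet, so clearing it requires a move nearly as large as $1/a_j$. Such a move redraws every finer level, and all of those must then be cleared again. Moving toward the origin does not help, because $h$ is homogeneous. A gradient, in contrast, identifies the facet and clears it with a move of size $d^{-1/2}$, which leaves the other levels almost unchanged.

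## 4. Conclusions

For convex functions, the information needed to reach a target bounds the dimension of the subspace needed for optimization. Without gradients, the worst-case cost of integration and sampling in high dimension is exponential in that same information, and the simplest methods are optimal. Any better dimension-free guarantee for a gradient-free method must use more than convexity and the size of $K$.

Our examples are nonsmooth, and their dimension is quasi-polynomial in $1/p$. Some growth of $d$ is necessary, since Gaussian volume can be estimated with about $d^3$ queries [9]. We have not determined whether a lower bound of $p^{-\Omega(1)}$ holds in dimension polynomial in $1/p$. We also do not know which PDE models, if any, behave like these examples.

## Appendix A. Proofs of main results

We use without comment that $X$ exceeds any required absolute constant and that $N\ell,J\le X$. Write
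$$
p_0=e^{-\sum_j\eta_j}\ge e^{-2X},\qquad b_j=\frac1{Xa_j},\qquad r_j=\frac X{a_j},\qquad s_j=\frac1{X^5a_j},
$$
with $a_{J+1}=1$. Then $s_j\le r_j$ and $Nr_j\le s_{j+1}$. For unit vectors, let
$$
\operatorname{dist}(u,u')=\min_\pm\|u\pm u'\|,\qquad H_j(u)=\{w:|w\cdot u|\ge a_j\}.
$$
With $\varphi$ the standard Gaussian density, we use the standard bounds
$$
\varphi(a)\le(a+1/a)Q(a),\qquad Q(a')\le e^{-(a'^2-a^2)/2}Q(a)\quad(a'\ge a>0),
$$
$$
\gamma_d\big\{x:\big|\|x\|-\sqrt d\big|\ge s\big\}\le2e^{-s^2/2}. \tag{A.1}
$$
In particular, $\mu_j(\mathbb R^d)\le4a_je^{a_j^2/2}$.

**Lemma A.1 (Intensities).** *For unit vectors $u,u'$ with $r=\operatorname{dist}(u,u')$:*

- *(a) $\mu_j\{|w\cdot u|>a_j+2b_j\}\ge(1-4/X)\eta_j$ and $\mu_j\{|w\cdot u|\ge a_j-b_j\}\le(1+4/X)\eta_j$.*
- *(b) $\mu_j(H_j(u)\cap H_j(u'))\le2\eta_je^{-a_j^2r^2/8}$.*
- *(c) $\mu_j(H_j(u)\setminus H_j(u'))\le2a_jr$.*

*Proof.* Drop the index $j$. For (a), we have $Q(a)-Q(a+2b)\le2b\varphi(a)$ and $Q(a-b)-Q(a)\le be^{ab}\varphi(a)$. Both are at most $4Q(a)/X$.

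For (b), a point of the intersection satisfies $|w\cdot(u\pm u')|\ge2a$ for one of the two signs, and $\|u\pm u'\|^2\le4-r^2$ for both. The Gaussian measure of the intersection is therefore at most
$$
4Q\big(a/\sqrt{1-r^2/4}\big)\le4Q(a)e^{-a^2r^2/8}.
$$

For (c), project $w$ onto a plane containing $u$ and $u'$. The projection must have length at least $a$, which has probability $e^{-a^2/2}$. Given its length, its uniformly distributed angle must lie in a set of measure at most $2\theta$, where $\theta\le\pi r/2$ is the angle between the two lines. Multiplying by $\mu(\mathbb R^d)$ gives (c). ∎

**Lemma A.2 (Typical facets).** *Let $\sigma_0=\gamma_d\{h=0\}$ and $\sigma_1=\gamma_d\{0<h(x)\le\|x\|\}$. With probability at least $1-\delta$,*
$$
0.9\sqrt d\le\|w\|\le2\sqrt d\ \text{ for all facets},\qquad|\sigma_0-p_0|\le\delta p_0,\qquad\sigma_1\le\delta p_0. \tag{A.2}
$$
*When (A.2) holds, $f_0$ and $f_1$ satisfy (A1), $|V(f_0)-p_0|\le3\delta p_0$, and $V(f_1)\le\delta p_0$.*

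*Proof.* The expected number of facets with atypical norm is at most $8Ja_1e^{a_1^2/2-d/200}\le\delta/3$, because $a_1^2=X^{16J}$.

We have $\mathbb E\sigma_0=p_0$. The probability that $h(u)=h(u')=0$ equals
$$
p_0^2\exp\Big(\sum_j\mu_j\big(H_j(u)\cap H_j(u')\big)\Big).
$$
Independent uniform directions have $\operatorname{dist}(u,u')>1$ except with probability $2e^{-d/8}$. Lemma A.1(b) gives
$$
\operatorname{Var}(\sigma_0)/p_0^2\le8Je^{-X^{16}/8}+2e^{-d/8}/p_0^2\le\delta^3/3.
$$
By Chebyshev's inequality, the second condition in (A.2) fails with probability at most $\delta/3$.

If $u$ is a unit vector with $h(u)\le1$, then $|w\cdot u|\le a_j+b_j$ for all $j$ and $w\in W_j$, since $c_j\ge X$. Lemma A.1(a) gives
$$
\mathbb E\sigma_1\le p_0(e^{8J/X}-1)\le\delta^2p_0/3.
$$
Markov's inequality completes the proof of (A.2).

Under (A.2), the seminorms (3.2) are at most $\sqrt d\,\|x\|$, which gives (A1). Since $\omega\sqrt d\ge X^4$, (A.1) shows that $R/(1+\omega)<\|x\|\le R$ outside a set of Gaussian measure $\delta p_0$. In this shell $f_1>1$. Also in this shell, $f_0\le1$ where $h=0$, and $f_0>1$ where $h(x)>\|x\|$. The bounds on $V$ follow. ∎

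### Proof of Lemma 3.1

Steps 1–4 hold for arbitrary $\eta_j\in(0,2]$, and we will reuse them. We may fix the algorithm's random seed and assume that it makes exactly $N$ queries $(x_t,E_t)$, whatever answers it receives. Put $u_t=x_t/\|x_t\|$.

**Step 1: a truncated oracle.** Say that query $t$ *fails level $j$* if
$$
|w\cdot u_t|>a_j+b_j(2-t/N)\quad\text{for some }w\in W_j.
$$
Let $D_t$ be the first level that it fails, with $D_t=J+1$ if there is none. The *truncated oracle* answers with the germ, on $E_t$, of (3.1) with the maximum restricted to $j\le D_t$. We analyze the run against this oracle. Let
$$
T_j=\{t:D_t\ge j\}
$$
be the set of queries that reach level $j$.

**Step 2: the queries are nearly orthogonal to the facets.** Let $\Pi$ be the orthogonal projection onto $E_1+\dots+E_N$. Let $\mathcal G$ be the event that
$$
\|\Pi w\|^2\le a_j^2+X^4\quad\text{for all $j$ and all }w\in W_j.
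$$

Condition on the number of facets at each level, so that the facets are independent standard Gaussian vectors. Orthonormalize the query subspaces in order, and pad the resulting list to $L=N\ell$ vectors $e_1,\dots,e_L$. The $t$th answer depends on the facets only through their restrictions to $E_t$. Hence each $e_i$ is determined by the numbers $w\cdot e_k$ with $k<i$. By rotation invariance, all the numbers $w\cdot e_i$ are independent standard Gaussians.

Each $\|\Pi w\|^2$ is therefore bounded by a $\chi^2_L$ variable. Chernoff's bound gives $\mathbb P(\chi_L^2\ge v)\le(ev)^{L/2}e^{-v/2}$ for $v\ge L$. Take $v=a_j^2+X^4\le2a_j^2$ and multiply by the expected number of facets:
$$
\mathbb P(\mathcal G^c)\le\sum_j(4a_j)^{L+1}e^{-X^4/2}\le Je^{-X^4/4}. \tag{A.3}
$$
The event $\mathcal G$ has two consequences.

*Masking.* Suppose $D_t=j\le J$. Some term of level $j$ in (3.1) exceeds $c_j/X\ge1$ at $u_t$. A facet of level $i>j$ has $|w\cdot u_t|\le a_i+X^4/(2a_i)$, so its term is at most $c_iX^4/2\le c_j/(2X)$. The later levels are thus inactive near $x_t$. On $\mathcal G$, the truncated run therefore coincides with the true run, and $h(x_t)>\|x_t\|$ for every $t\notin T_{J+1}$.

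*Inheritance.* Suppose $t'<t$, query $t'$ fails level $j$, and $\operatorname{dist}(u_t,u_{t'})\le s_j$. Then query $t$ also fails level $j$. To see this, let $w$ witness the failure of $t'$. Since $|w\cdot u_{t'}|\ge a_j$, the component of $\Pi w$ orthogonal to $u_{t'}$ has norm at most $X^2$. Also $|w\cdot u_{t'}|\le2a_j$. Hence
$$
|w\cdot u_t|\ge|w\cdot u_{t'}|-a_js_j^2-X^2s_j\ge|w\cdot u_{t'}|-b_j/N.
$$
The failure threshold at time $t$ is lower than at time $t'$ by at least $b_j/N$, which proves the claim.

**Step 3: a distant query meets fresh facets.** For $t\in T_j$, let $\Delta_j(t)$ be the distance from $u_t$ to the nearest earlier query in $T_j$, or $\infty$ if there is none. Call $t$ a *root* at level $j\le J$ if $\Delta_j(t)>r_j$. Call it *new* at level $j\le J+1$ if $\Delta_j(t)>s_j$. Every root is new.

We now expose the same run in a different way, without conditioning on the numbers of facets. At query $t$, reveal $W_j\cap H_j(u_t)$ for $j=1,2,\dots$, stopping at the first failed level. This determines $D_t$. It also determines the truncated answer, because the other facets of these levels give negative terms near $x_t$. Each exposed region is determined by what was revealed before it. By the independence property of Poisson processes, the facets outside the exposed regions remain Poisson with their original intensities.

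Whether $t$ is a root at level $j$ is known just before $H_j(u_t)$ is exposed. Suppose it is. By Lemma A.1(a,b), the unexposed part of $\{|w\cdot u_t|>a_j+2b_j\}$ has intensity at least
$$
\eta_j\big(1-4/X-2Ne^{-X^2/8}\big)\ge\eta_j(1-5/X).
$$
So a root at level $j$ fails that level with conditional probability at least
$$
q_j=1-e^{-\eta_j(1-5/X)}. \tag{A.4}
$$

**Step 4: counting.** At level $j$, let $n_j$ be the number of new queries, $m_j$ the number of roots, and $k_j$ the number of roots that fail level $j$. By (A.4), $\mathbb Ek_j\ge q_j\mathbb Em_j$.

Join each non-root of $T_j$ to a nearest earlier member of $T_j$. This gives a forest with $m_j$ trees. Each tree has diameter at most $Nr_j\le s_{j+1}$, so it contains at most one query that is new at level $j+1$. If $m_j'$ of the trees meet $T_{j+1}$, then
$$
n_{j+1}\le m_j'\le m_j.
$$

Suppose that a tree meets $T_{j+1}$ although its root fails level $j$. Then some parent in it fails level $j$ while its child does not. On $\mathcal G$, inheritance forces that edge to be longer than $s_j$. The child is then a second new query in the tree, in addition to the root. Summing over the trees gives
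$$
n_j\ge k_j+m_j'\ge k_j+n_{j+1}\quad\text{on }\mathcal G.
$$
Taking expectations,
$$
(1+q_j)\,\mathbb En_{j+1}\le\mathbb En_j+2N\,\mathbb P(\mathcal G^c).
$$

We have $n_1\le N$ and $\log(2-e^{-v})\ge v-v^2$ for $v\in[0,1]$. If $\eta_1=\dots=\eta_j=\kappa/j\le1$, iteration and (A.3) give
$$
\mathbb En_{j+1}\le N\exp\big(-\kappa+\kappa^2/j+5\kappa/X\big)+e^{-X}. \tag{A.5}
$$

**Step 5: the two bounds.** Now let $\eta_j=K/J$ for all $j$, and write $q$ for the common value of $q_j$. By masking, it suffices to bound $\mathbb P(\mathcal G\cap\{T_{J+1}\ne\emptyset\})$ and add (A.3).

The first member of $T_{J+1}$ is new. So (A.5) with $j=J$ gives the bound
$$
Np\,e^{K^2/J}e^{5K/X}+e^{-X}. \tag{A.6}
$$

For the second bound we may assume $J>N$, since it is trivial otherwise. Suppose $\mathcal G$ holds and $t$ is the first member of $T_{J+1}$. If $t$ is not a root at level $j$, some earlier $t'\in T_j$ lies within distance $r_j$. Here $j\le D_{t'}\le J$. If $D_{t'}>j$, then $r_j\le s_{D_{t'}}$, and $t$ would inherit the failure of $t'$. Hence $D_{t'}=j$. Each earlier query thus accounts for at most one level, and $t$ is a root at $J-N$ or more levels.

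Let $A_t$ be the event that $t\in T_{J+1}$ and $t$ is a root at $J-N$ or more levels. The levels at which $t$ would be a root, if it reached them, are known before query $t$ is answered. By (A.4), the conditional probability of $A_t$ at that moment is at most
$$
(1-q)^{J-N}\le p\,e^{KN/J}e^{5K/X}.
$$
Therefore
$$
\mathbb P\Big(\bigcup_tA_t\Big)\le1-\big(1-p\,e^{KN/J}e^{5K/X}\big)_+^N. \tag{A.7}
$$
Whenever the corresponding term of $\beta$ is below one, deleting the factor $e^{5K/X}$ changes (A.6) or (A.7) by at most $10NK/X$. The additive errors total at most $\delta$. ∎

### Proof of Theorem 2.2

Use the construction with $\eta_j=K/J$ and tolerance $\delta'=\delta/10$. A query to $f_0$ at $x\ne0$ can be answered by the same query to $h$. Near the origin, $f_0=f_1=1/2$. With a common seed, the runs on $f_0$ and $f_1$ therefore coincide unless the first run makes a nonzero query with $h(x)\le\|x\|$.

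By Lemma 3.1, this has probability at most $\beta+\delta'$. Since (A.2) has probability at least $1-\delta'$, there is a realization of the facets satisfying (A.2) for which the conditional probability is at most
$$
(\beta+\delta')/(1-\delta')\le\beta+\delta.
$$
Lemma A.2 gives the remaining claims for this realization. ∎

### Proof of Corollary 2.3

For part 1, choose $J$ so large that $\beta(N,p,J)\le1-(1-p)^N+\delta$. Algorithm 1 returns a nonzero value with probability at least $1-(1-p)^N-Np\delta$ on $f_0$, and with probability at most $Np\delta$ on $f_1$.

For part 2, suppose $N<0.4p^{-1/2}$. Take $J=\lceil2K\rceil$ and $\delta=0.1$. The dimension required in Theorem 2.2 has logarithm $O(K^2)$. The total variation distance is at most $Np^{1/2}+0.1<1/2$, which contradicts the success probability. ∎

### Proof of Theorem 2.4

We may assume $N\le1/(p\epsilon^2)$. Put $K=\log(1/p)$, $J=\lceil K^2\rceil+1$ and $\delta=\epsilon/100$. The hypothesis on $d$ then gives $d\ge X^{50J}$. Let $\eta_j=(K-3)/(J-1)$ for $j<J$. We compare two laws for $f_0$, one with $\eta_J=1$ and one with $\eta_J=1+4\epsilon$.

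The corresponding values of $p_0$ are $e^2p$ and $e^{2-4\epsilon}p$. Under either law, (A.2) implies (A1) and $V(f_0)\ge p$. Moreover,
$$
(1+\epsilon)(1+3\delta)e^{-4\epsilon}<(1-\epsilon)(1-3\delta).
$$
So a threshold on $\widehat V$ identifies the law with probability at least $3/4-\delta$ in each case. By masking and (A.3), the same holds for the truncated run with probability at least $3/4-2\delta$. The two laws of the record exposed in Step 3, together with the seed, are thus at total variation distance at least $0.49$. By Pinsker's inequality, their relative entropy is at least $0.48$.

We bound this relative entropy from above by the chain rule, taking expectations under $\eta_J=1$. Exposures at levels $j<J$ contribute nothing. Exposing a previously unexposed region of level $J$ with intensity $\nu$ contributes
$$
\nu\big(4\epsilon-\log(1+4\epsilon)\big)\le8\epsilon^2\nu.
$$
For a query that is new at level $J$, we have $\nu\le1$. For any other member of $T_J$, Lemma A.1(c) gives $\nu\le2X^{-5}$. Applying (A.5) with $j=J-1$ and $\kappa=K-3$, we obtain
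$$
0.48\le8\epsilon^2\big(\mathbb En_J+2NX^{-5}\big)\le8\epsilon^2\big(e^5Np+0.01\big).
$$
This implies $N\ge1/(3000p\epsilon^2)$. ∎

### Proof of Theorem 2.5, part 1

Take $p=35e^{-K}$, $J=\lceil K^2\rceil$, $\eta_j=\log(1/p)/J$, $N=\lfloor e^K/1000\rfloor$ and $\delta=10^{-3}$. The hypothesis gives $d\ge X^{50J}$. Define
$$
g_\tau(z)=\max\{8|z-\tau|,\ 16|z|-16\},\qquad\xi(y)=\frac{\|y\|-\sqrt d}{X},
$$
$$
\Phi_\tau(z,y)=\max\big\{0,\ \xi(y)+g_\tau(z),\ \xi(y)+\omega h(y)/X\big\}.
$$
All three terms are convex. Assume (A.2). Then $\Phi_\tau$ is $\sqrt d$-Lipschitz.

Under $\gamma_d$, the direction of $y$ is independent of $\xi$. By (A.1), $\mathbb Ee^{2|\xi|}\le1.01$ and $\mathbb Ee^{-|\xi|}\ge0.99$. We use three pointwise bounds:

- $\Phi_\tau\le g_\tau+|\xi|$ where $h=0$.
- $\Phi_\tau\ge g_\tau-|\xi|$ everywhere.
- $\Phi_\tau\ge(1+\omega)\xi+\omega\sqrt d/X\ge X^3-2|\xi|$ where $h(y)>\|y\|$.

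Integrating in $y$ gives
$$
0.98\,p\,e^{-g_\tau(z)}\le e^{-F(z)}\le1.02\,p\,e^{-g_\tau(z)}+e^{-20}p.
$$
Integrating the lower bound over $0\le\tau z\le1$ gives
$$
Z\ge0.98\,p\,\varphi(1)(1-e^{-8})/8\ge p/35=e^{-K},
$$
so (A2) holds.

If $\tau z\le0$, then $g_\tau(z)\ge8$ and $e^{-F(z)}\le1.03e^{-8}p$. The posterior mass of this half-line is at most $\frac12\cdot35\cdot1.03e^{-8}<0.01$. Since $g_\tau(\tau)=0$, we also have $F(z)-F(\tau)>7$ on it. ∎

### Proof of Theorem 2.5, part 2

The functions $g_1$ and $g_{-1}$ agree for $|z|\ge3$, and both are at most $32$ for $|z|\le3$. Let $|z|\le3$. If $\|y\|<\sqrt d/2$, then $\xi+g_\tau<0$. If $\|y\|\ge\sqrt d/2$ and $h(y)>\|y\|$, then $\omega h(y)/X>32$. In both cases the second term of $\Phi_\tau$ is inactive. Hence $\Phi_1=\Phi_{-1}$ on the open set
$$
\{\|y\|<\sqrt d/2\}\cup\{h(y)>\|y\|\}.
$$

A query to $\Phi_1$ with $y\neq0$ can be answered by one query to $h$, using the projection of $E$ onto the $y$ coordinates. Near $y=0$ the term containing $h$ is negative, so no query to $h$ is needed there. By Lemma 3.1, the runs on $\Phi_1$ and $\Phi_{-1}$ coincide except with probability
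$$
\delta+eNp\le0.001+0.035e<0.1.
$$
The success probability is therefore at most $0.9/2+0.1=0.55$. ∎

### Proof of Theorem 2.5, part 3

Let $u_0$ be the starting vector. Call $w\in W_j$ *close* if $|w\cdot u_0|\ge a_j-b_j$. With probability at least $0.9$, the following hold together with (A.2):

- (i) Distinct facets satisfy $|w\cdot w'|\le6a_1\sqrt d$.
- (ii) Every $w\in W_j$ satisfies $|w\cdot u_0|\le a_j+1/4$.
- (iii) At most $20K$ facets are close.

For (i), the expected number of pairs with $|w\cdot w'|>3a_1\|w\|$ is at most $(4Ja_1)^2e^{a_1^2}\cdot2Q(3a_1)$, which is negligible. For (ii), the expected number of exceptions is at most $\sum_j\eta_je^{-a_j/4}$. For (iii), use Lemma A.1(a) and Markov's inequality.

At $(0,\sqrt d\,u)$ we have $\xi=0$ and $g_\tau=8$. If the returned piece is $\xi+g_\tau$, then $g_z=-8\tau$ and the algorithm stops with the right answer. Otherwise the piece belongs to a violated facet $w\in W_j$. Choose its sign so that $w\cdot u>a_j$. Then $v$ is a positive multiple of $w_\perp=w-(w\cdot u)u$.

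Suppose inductively that all facets have inner product at most $2a_1$ with $u$ in absolute value. Then $\sqrt d/2\le\|w_\perp\|\le2\sqrt d$. The step decreases $w\cdot u$ by an amount in $[1/2,2]$. For any other facet $w'$, it changes $w'\cdot u$ by at most
$$
\frac{6a_1\sqrt d+4a_1^2}{d/2}\le\frac{14a_1}{\sqrt d}\le\frac{b_1}X.
$$
Normalization can only decrease absolute inner products.

Over the first $X$ steps, each $|w'\cdot u|$ therefore increases by at most $b_1\le b_j$ in total. Together with (ii), this maintains the inductive hypothesis. It also shows that only close facets can be violated, and that a facet is never violated again after it has been selected. By (iii), the algorithm stops after at most $20K<X$ steps. ∎

### Proof of Proposition 2.1

Let $S=\{f\le1\}$, with support function $\psi$. The distance from $Gc$ to $S$ is $\max_{\|u\|\le1}\{u\cdot Gc-\psi(u)\}$. Let $g\in\mathbb R^d$ and $g'\in\mathbb R^\ell$ be independent standard Gaussian vectors. The convex Gaussian min-max theorem [24] gives, for $t>0$,
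$$
\mathbb P\Big(\min_{\|c\|\le1}\operatorname{dist}(Gc,S)>t\Big)\le2\,\mathbb P\Big(\min_{\|c\|\le1}\max_{\|u\|\le1}\big\{\|c\|\,g\cdot u+\|u\|\,g'\cdot c-\psi(u)\big\}\ge t\Big),
$$
where $\operatorname{dist}$ now denotes Euclidean distance.

Choosing $c=-g'/\|g'\|$ bounds the min-max on the right by $(\operatorname{dist}(g,S)-\|g'\|)_+$. By Gaussian isoperimetry, $\operatorname{dist}(g,S)\le\sqrt{2K}+s$ except with probability $e^{-s^2/2}$. By concentration, $\|g'\|\ge\sqrt\ell-1-s$ except with the same probability. Letting $t\downarrow0$ proves the claim. ∎
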